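\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\title{A short proof of Tanaka's energy bound for kernel quadrature by using a Gaussian test function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Tanaka,
which bounds the discrete energy of the Gaussian kernel
in terms of the fundamental solution of the Laplacian on $\R^{d}$.
The original proof derives an exact identity for a singular time integral of the heat kernel
and then estimates that integral.
We avoid both steps.
We subtract the Laplacian of an explicit smooth function from the heat kernel,
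observe that the result is still a radial probability density,
and average the fundamental solution against it.
Positivity of the density amounts to the inequality $2u \leq \e^{u}$.
The argument is the same for all $d \geq 2$, and it also yields a smaller constant.
\end{abstract}

%--------------------
\section{Introduction}

The subject of this paper is an inequality between two discrete energies that arises in kernel quadrature.
Let $\mu$ be a finite Borel measure on a bounded region $\Omega \subset \R^{d}$, where $d \geq 2$,
and consider the rule
\[
\int_{\Omega} f(x) \dd\mu(x) \approx \frac{1}{N} \sum_{j=1}^{N} f(x_{j})
\]
with distinct nodes $x_{j} \in \Omega$.
On the unit ball of the reproducing kernel Hilbert space of
$K(x,y) = \exp(-a^{2} \| x-y \|^{2})$,
its squared worst case error equals
\[
\int_{\Omega} \int_{\Omega} K(x,y) \dd\mu(x) \dd\mu(y)
- \frac{2}{N} \sum_{j=1}^{N} \int_{\Omega} K(x_{j}, x) \dd\mu(x)
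+ \frac{1}{N}
+ \frac{1}{N^{2}} \sum_{i \neq j} K(x_{i}, x_{j}).
\]
Tanaka \cite[Theorem~4.6]{Tanaka} bounds the last term
by means of the logarithmic or Coulomb energy of the nodes,
and uses the bound to design a gradient descent method for placing them.
We restate his result as Theorem~\ref{thm:main}.

Two groups of techniques are relevant to this theorem.
The first compares the fundamental solution $G$ with its smoothing by the heat kernel $p_{t}$
through an exact identity, which on $\R^{d}$ reads
\begin{align}
(G * p_{t})(z) - G(z) = \int_{0}^{t} p_{s}(z) \dd s \qquad (z \neq 0).
\label{eq:identity}
\end{align}
Versions of it appear in the work of Garc\'ia-Zelada \cite{GZ} on compact manifolds
and of Steinerberger \cite{Steinerberger} on the sphere.
Petrache and Serfaty \cite{PS} use a related formula on tori.
Tanaka's proof, the only earlier proof of the theorem known to us,
follows \cite{Steinerberger} and has two main tasks:
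\begin{enumerate}
\item
to establish \eqref{eq:identity} and the resulting identity for energies,
by differentiating in time, integrating by parts, and passing to the limit at time zero
\cite[Lemmas~4.1--4.3 and Theorem~4.4]{Tanaka};
\item
to estimate the integral in \eqref{eq:identity} from below,
by locating the maximum of the integrand and dividing the range of integration
\cite[Lemma~4.5]{Tanaka}.
\end{enumerate}
For $d \geq 3$, the classical formula $-G = \int_{0}^{\infty} p_{s} \dd s$ shortens the first task.
However, this integral diverges for $d = 2$, and the second task remains in every dimension.

The second group uses only an inequality:
$G \leq G * q$ for a radial probability density $q$.
This is the smearing of point charges introduced by Onsager \cite{Onsager}
and used, for example, by Lieb and Narnhofer \cite{LN} and by Chafa\"i, Hardy and Ma\"ida \cite{CHM}.
With the obvious choice $q = p_{t}$,
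it shows merely that the left hand side of \eqref{eq:identity} is non-negative.

In this paper, we show that a different choice of $q$ gives the whole theorem.
If $q = p_{t} - \varDelta\varphi$ is a radial probability density, then
\[
G \leq G * q = G * p_{t} - \varphi.
\]
Thus both tasks are replaced by checking $\varDelta\varphi \leq p_{t}$ for one explicit smooth function $\varphi$.
This comparison is classical potential theory,
and certifying an energy bound by an auxiliary function is familiar from linear programming bounds \cite{CK}.
Our contribution is the choice of $\varphi$ and its use for this theorem.
From \cite{Tanaka} we keep the time $D^{2}/d$, where $D$ is the diameter of $\Omega$,
and the pointwise estimate of the heat kernel after that time.

Section~\ref{sec:basic} fixes the notation
and corrects a factor $2$ in the formula for $G$ printed in \cite{Tanaka}.
Section~\ref{sec:bound} contains the proof of the theorem,
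and Section~\ref{sec:concl} closes the paper.

%--------------------
\section{Basic notions for the discrete energies}
\label{sec:basic}

With $s_{d}$ denoting the area of the unit sphere in $\R^{d}$, put
\begin{align}
G(z) := g(\| z \|), \qquad
g(r) :=
\begin{cases}
\dfrac{1}{2\pi} \log r & (d = 2), \\[8pt]
-\dfrac{1}{(d-2) s_{d} \, r^{d-2}} & (d \geq 3),
\end{cases}
\label{eq:G}
\end{align}
and $G_{d}(x,y) := G(x-y)$.
The function $G$ is locally integrable and grows at most logarithmically.
Hence it is a tempered distribution,
and its convolution with a Schwartz function converges absolutely at every point.
The defining property $\varDelta G = \delta_{0}$ of the fundamental solution \cite[Theorem~6.20]{LL}
therefore says that
\begin{align}
G * \varDelta\varphi = \varphi \qquad \text{for every Schwartz function } \varphi.
\label{eq:fund}
\end{align}

\begin{rem}
For $d \geq 3$, formula (4.1) of \cite{Tanaka} has an extra factor $2$ in the denominator.
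This conflicts with the equation $\varDelta G = \delta_{0}$,
which is stated there as (4.2) and on which the proofs there rest.
The theorem has to be read with the normalization \eqref{eq:G}:
Appendix~\ref{sec:normalization} shows that it fails with the extra factor.
\end{rem}

The heat kernel
\[
p_{t}(z) := (4\pi t)^{-d/2} \exp\left( -\frac{\| z \|^{2}}{4t} \right) \qquad (t > 0)
\]
is a radial probability density with $\partial_{t} p_{t} = \varDelta p_{t}$ and $p_{s} * p_{t} = p_{s+t}$.
For $\mu_{N} := N^{-1} \sum_{j=1}^{N} \delta_{x_{j}}$ we have $\e^{t\varDelta} \mu_{N} = p_{t} * \mu_{N}$,
so the two quantities defined in (4.4) and (4.5) of \cite{Tanaka} are
\begin{align*}
A_{d}(t, \mu_{N}) & := \int_{\R^{d}} \int_{\R^{d}} G(x-y) \, (p_{t/2} * \mu_{N})(x) \, (p_{t/2} * \mu_{N})(y) \dd x \dd y, \\
C_{d}(t) & := (G * p_{t})(0).
\end{align*}
Substituting $x = y + w$ and integrating in $y$ with $p_{t/2} * p_{t/2} = p_{t}$, we get
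\begin{align}
A_{d}(t, \mu_{N}) = \frac{1}{N^{2}} \sum_{i,j} (G * p_{t})(x_{i} - x_{j})
= \frac{C_{d}(t)}{N} + \frac{1}{N^{2}} \sum_{i \neq j} (G * p_{t})(x_{i} - x_{j}).
\label{eq:A}
\end{align}
The same computation with $|G|$ justifies the use of Fubini's theorem.

%--------------------
\section{Bound for the Gaussian energy with a test function}
\label{sec:bound}

%----------
\subsection{Discrete energy given by a test function}

We need the mean value inequality for $G$, a weak form of Newton's theorem \cite[Theorem~9.7]{LL}.
Its standard proof is recalled in Appendix~\ref{sec:proof}.

\begin{lem}
\label{lem:mean}
If $q \geq 0$ is a radial Schwartz function with integral $1$,
then $G(z) \leq (G * q)(z)$ for all $z \neq 0$.
\end{lem}

It turns a differential inequality into a bound for an energy.

\begin{thm}
\label{thm:test}
Suppose that $t > 0$ and that $\varphi$ is a radial Schwartz function with $\varDelta\varphi \leq p_{t}$ on $\R^{d}$.
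Then any distinct points $x_{1}, \ldots, x_{N} \in \R^{d}$ satisfy
\begin{align}
\frac{1}{N^{2}} \sum_{i \neq j} \varphi(x_{i} - x_{j})
\leq
- \frac{1}{N^{2}} \sum_{i \neq j} G_{d}(x_{i}, x_{j}) + A_{d}(t, \mu_{N}) - \frac{C_{d}(t)}{N}.
\label{eq:test}
\end{align}
\end{thm}

\begin{proof}
The Schwartz function $q := p_{t} - \varDelta\varphi$ is radial and non-negative,
and its integral is $1$ because that of $\varDelta\varphi$ is $0$.
By Lemma~\ref{lem:mean} and \eqref{eq:fund},
\[
G(z) \leq (G * q)(z) = (G * p_{t})(z) - \varphi(z) \qquad (z \neq 0).
\]
Sum over $z = x_{i} - x_{j}$ with $i \neq j$ and use \eqref{eq:A}.
\end{proof}

%----------
\subsection{Choice of the test function for the Gaussian kernel}

The constants in the bound are
\[
\hat{C}_{d,D} := \frac{2 (4\pi)^{d/2} D^{d-2}}{d^{d/2-1}},
\qquad
h_{d,D}(t) := \e^{-d/4} \int_{D^{2}/d}^{t} s^{-d/2} \dd s.
\]
Evaluating the integral gives the two cases of formula (4.10) in \cite{Tanaka}.
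To obtain the bound, we build $\varphi$ from a Gaussian
whose Laplacian changes sign exactly at distance $D$ from the origin.

\begin{thm}[{Tanaka \cite[Theorem~4.6]{Tanaka}}]
\label{thm:main}
Suppose that $x_{1}, \ldots, x_{N}$ are distinct points of a region $\Omega \subset \R^{d}$ of finite diameter $D$.
If $t \geq D^{2}/d$ and $a \geq \sqrt{d}/(2D)$, then
\begin{align}
& \frac{1}{N^{2}} \sum_{i \neq j} \exp\left( -a^{2} \| x_{i} - x_{j} \|^{2} \right) \notag \\
& \leq
\hat{C}_{d,D}
\left(
- \frac{1}{N^{2}} \sum_{i \neq j} G_{d}(x_{i}, x_{j}) + A_{d}(t, \mu_{N}) - \frac{C_{d}(t)}{N}
- \frac{N-1}{N} \, \frac{h_{d,D}(t)}{(4\pi)^{d/2}}
\right).
\label{eq:main}
\end{align}
\end{thm}

\begin{proof}
Put $\tau := D^{2}/d$ and $u(z) := (\| z \|^{2} - D^{2})/(4\tau)$, and define
\[
\psi := \frac{\tau}{2} \, \e^{-u} p_{\tau},
\qquad
\varphi := \psi + \int_{\tau}^{t} p_{s} \dd s.
\]
Both are radial Schwartz functions, since $0 < \tau \leq t < \infty$.
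As $\psi$ is a constant multiple of $\exp(-\| z \|^{2}/(2\tau))$, we have
\begin{align}
\varDelta\psi
= \left( \frac{\| z \|^{2}}{\tau^{2}} - \frac{d}{\tau} \right) \psi
= \frac{4u}{\tau} \, \psi
= 2u \, \e^{-u} p_{\tau}
\leq p_{\tau}.
\label{eq:key}
\end{align}
The heat equation now gives $\varDelta\varphi = \varDelta\psi + p_{t} - p_{\tau} \leq p_{t}$,
so Theorem~\ref{thm:test} applies to $\varphi$.

Let $\| z \| \leq D$.
Then $u(z) \leq 0$, and $\| z \|^{2}/(4s) \leq d/4$ for $s \geq \tau$.
Since $\frac{\tau}{2} (4\pi\tau)^{-d/2} = 1/\hat{C}_{d,D}$ and $1/(4\tau) \leq a^{2}$, it follows that
\[
\varphi(z)
\geq \frac{\tau}{2} \, p_{\tau}(z) + \e^{-d/4} \int_{\tau}^{t} (4\pi s)^{-d/2} \dd s
\geq \frac{\exp(-a^{2} \| z \|^{2})}{\hat{C}_{d,D}} + \frac{h_{d,D}(t)}{(4\pi)^{d/2}}.
\]
Using this for each of the $N(N-1)$ terms on the left of \eqref{eq:test} gives \eqref{eq:main}.
\end{proof}

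\begin{rem}
\label{rem:constant}
Because $2u \, \e^{-u} \leq 2/\e$,
the inequality $\varDelta\psi \leq p_{\tau}$ survives when $\psi$ is multiplied by $\e/2$.
Hence \eqref{eq:main} holds with $(2/\e) \, \hat{C}_{d,D}$ in place of $\hat{C}_{d,D}$.
If moreover $a^{2} \geq d/(2D^{2})$,
the formula $\psi(z) = \hat{C}_{d,D}^{-1} \, \e^{d/4} \exp(-\| z \|^{2}/(2\tau))$
lowers the constant to $2\e^{-1-d/4} \, \hat{C}_{d,D}$.
This covers the case $a = 1$, $\Omega = [0,1]^{d}$ of the experiments in \cite{Tanaka}.
\end{rem}

%--------------------
\section{Concluding remarks}
\label{sec:concl}

We have derived Tanaka's bound, for all $d \geq 2$ and the full range of $t$ and $a$,
from the mean value inequality and the computation \eqref{eq:key}.
Identity \eqref{eq:identity} is never used,
and the behavior of the heat kernel near time zero plays no role.

Two directions remain.
We do not claim that the constants in Remark~\ref{rem:constant} are optimal,
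and other test functions may improve them.
Also, Theorem~\ref{thm:test} does not refer to the kernel $K$,
so it can be tried on other radial kernels by choosing $\varphi$ accordingly.

%--------------------
%--------------------
\appendix

\section{Proof of Lemma~\ref{lem:mean}}
\label{sec:proof}

For distinct $r, \rho > 0$,
let $M(r, \rho)$ be the average of $G(r\omega - \rho\omega')$ over all unit vectors $\omega$ and $\omega'$.
It is symmetric in $r$ and $\rho$.
By rotation invariance, it is also the mean of $G$ over the sphere of radius $\rho$ about any point of norm $r$.
If $\rho < r$, this mean is $g(r)$, because $G$ is harmonic away from the origin.
By symmetry, $M(r, \rho) = g(\max\{ r, \rho \})$.
Polar coordinates therefore give
\begin{align}
(G * q)(z) = \int_{\R^{d}} g(\max\{ \| z \|, \| y \| \}) \, q(y) \dd y,
\label{eq:newton}
\end{align}
which is at least $G(z)$ since $g$ is increasing. \qed

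%--------------------
\section{Normalization of the fundamental solution}
\label{sec:normalization}

This appendix is not needed for the proof.
We show that \eqref{eq:main} can fail if $G$ is replaced throughout by $G/2$,
the function printed in \cite{Tanaka} for $d \geq 3$.
For $d = 4$ and $r = \| z \| > 0$, formula \eqref{eq:newton} gives
\[
(G * p_{t})(z) - G(z)
= \frac{1}{2 (4\pi t)^{2}} \int_{r}^{\infty} \left( \frac{1}{r^{2}} - \frac{1}{\rho^{2}} \right) \e^{-\rho^{2}/(4t)} \rho^{3} \dd\rho
= \frac{\e^{-r^{2}/(4t)}}{4\pi^{2} r^{2}}.
\]
Take $N = 2$ opposite vertices of $\Omega = [0,1]^{4}$, with $a = 1/2$ and $t = 2$.
Then $r = D = 2$, $\hat{C}_{4,2} = 2(4\pi)^{2}$ and $h_{4,2}(2) = \e^{-1}/2$.
The left hand side of \eqref{eq:main} is $\e^{-1}/2$.
By \eqref{eq:A}, the right hand side formed with $G/2$ is $(\e^{-1/2} - \e^{-1})/2$,
which is smaller because $\sqrt{\e} < 2$.

\end{document}
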